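# The Cost of Setup Times in Job Shops with a Fixed Job Mix

Claude

*Autonomous unpublished manuscript*

We consider a fixed job shop with $b_in$ jobs of type $i$, in which a machine needs a positive setup time whenever it changes from one kind of operation to another. We determine, up to constant factors depending on the shop, by how much the optimal makespan exceeds the fluid lower bound as $n\to\infty$. The excess is either bounded or of exact order
$$\log\log n,\qquad \Big(\frac{\log n}{\log\log n}\Big)^{1/k},\qquad(\log n)^{1/k},\qquad\text{or}\qquad n^{1/(k+1)}$$
for some integer $k\ge1$, and each of these orders occurs. A finite algorithm finds the order from the routes, the processing times, and the job mix. The values of the setup times do not affect it. If only one machine has maximum congestion, the excess is $O(\log n)$.

## 1. INTRODUCTION

In a job shop, each job visits a prescribed sequence of machines, and we wish to finish all jobs as early as possible. The largest total work $C_{\max}$ assigned to one machine is a lower bound on this makespan. Bertsimas and Gamarnik [2] showed that $C_{\max}$ is the value of a fluid relaxation, and their synchronization algorithm rounds the fluid solution to a schedule of length $C_{\max}+O(\sqrt{C_{\max}})$. For fixed job types the error can be reduced to a constant. See Sevast'janov [9], the proportional case in [2], Bertsimas and Sethuraman [3], and, for flexible shops with a fixed mix, Zheng et al. [11].

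The synchronization algorithm nevertheless has an advantage. It works in batches of size $\Theta(\sqrt{C_{\max}})$, so its guarantee survives when every change of operation costs a setup time. One only has to lengthen each period by a constant. A schedule with bounded batches, in contrast, loses a constant fraction of its time to setups. This leads to our question: *when there are setup times, is the square root the true error of the fluid relaxation, and if not, what is?*

We answer this question for every fixed shop with positive setup times in the proportional case of [2], where there are $b_in$ jobs of type $i$. The square root is correct for some three-machine flow shops. It is the largest of infinitely many possible orders, which are exactly those listed in the abstract (Theorems 1 and 2). Three mechanisms produce them.

1. If the stock built up during one batch supports a proportionally larger next batch, the batches grow geometrically. This costs $\log n$ setups.
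2. A conservation law may keep certain queues small unless the busiest machines idle. This can force an excess of $\sqrt n$, and nested conservation laws give the higher roots of $n$.
3. A machine with spare capacity overall may temporarily have to supply two operations at exactly full capacity. With batches of size $M$, a stock $Q$ absorbs its setups for a time of order $QM$. If $M$ can be as large as $Q$, repeated squaring gives $\log\log n$. If another queue limits $M$, the remaining orders appear.

The closest scheduling literature concerns lot streaming. Geometric sublots for two machines appear in Potts and Baker [8]. Alfieri, Glass, and van de Velde [1] solve a two-machine, one-product problem with setups, and Dauzère-Pérès and Lasserre [5] give an iterative heuristic for job shops. We know of no earlier result that determines the order of the excess for general routes.

Two of our ideas come from the theory of Petri nets. Zuleger [12], following Brázdil et al. [4] and Leroux [7], proved that the longest run of a connected vector addition system with states is either of order an integer power of the initial size or at least exponential. Our treatment of the roots of $n$ adapts his alternation between conservation laws and cycles that increase the remaining counters. Our test for the smaller orders runs both forward and backward in time, like the reachability criterion of Fraca and Haddad [6] for continuous Petri nets. The additional difficulty here is that machines below maximum congestion may perform many setups, whose cost matters only at certain times. The only outside result used in the proofs is a theorem of the alternative.

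Section 2 defines the model. Section 3 gives the classification algorithm and states the main theorem. The lower bounds are proved in Section 4, and matching schedules are constructed in Section 5. Section 6 shows that every order occurs, and Section 7 lists some remaining questions.

## 2. PROBLEM FORMULATION AND NOTATION

There are machines $\sigma_1,\dots,\sigma_J$ and job types $1,\dots,I$. Type $i$ has $J_i$ stages, and its $b_in$ jobs are present at time zero. A *class* is a pair $c=(i,q)$ consisting of a type and a stage. An operation of class $c$ takes $p_c$ time units on a prescribed machine, without preemption. We identify each machine with the set of its classes. A machine performs one operation at a time, jobs move individually, and queues are unlimited.

If consecutive operations on a machine have classes $c\ne c'$, at least $s_{cc'}$ time units must separate them. This setup may take place before the second job arrives. All $p_c$, $b_i$, and $s_{cc'}$ are positive integers. Implied constants may depend on these data and on the routes, but not on $n$.

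Let $\gamma=\max_j\sum_{c=(i,q)\in\sigma_j}p_cb_i$, so that $C_{\max}=\gamma n$. If $C^*(n)$ is the optimal makespan, the *excess* is
$$E(n)=C^*(n)-\gamma n\ge0 .$$
The fluid solution of [2] processes class $c=(i,q)$ at the constant rate $\rho_c=b_i/\gamma$. Machine $\sigma_j$ is a *bottleneck* if $\sum_{c\in\sigma_j}p_c\rho_c=1$, and is *slack* otherwise. We apply the same words to its classes. For a vector $u$ indexed by classes, $\bar u$ denotes its restriction to the bottleneck classes.

**Buffers and links.** If $c$ is not a last stage, let $c^+$ be the next stage. *Buffer* $c$ is the queue between them, and $(\Delta u)_c=u_c-u_{c^+}$. Thus $\Delta\rho=0$.

Let $\nu(c)$ be the first bottleneck class strictly after $c$ on its route. If there is none, put $\nu(c)=\partial$, and give every vector the $\partial$-coordinate zero. A *link* consists of a bottleneck class $c$ with $\nu(c)\neq\partial$, called its *head*, and the slack classes between $c$ and $\nu(c)$. Its *drift* under a vector $w$ is $w_c-w_{\nu(c)}$. Both buffers adjacent to a slack class lie in the link containing that class, and neither lies in a link if the class does not.

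**Modes.** A *mode* chooses one class on each bottleneck machine. We identify it with the vector $x$ on the bottleneck classes that has $x_c=1/p_c$ if $c$ is chosen and $x_c=0$ otherwise.

A family $\mathcal A$ of modes is *balanced* if $\bar\rho$ is a convex combination of all its members with positive weights. The family of all modes is balanced: choose classes independently, with probabilities $p_c\rho_c$. Unions of balanced families are balanced. We write

- $\mathcal A^\circ$ for the union of the balanced subfamilies of $\mathcal A$, which may be empty;
- $W(\mathcal A)$ for the span of the vectors $x-\bar\rho$, $x\in\mathcal A$;
- $F(\mathcal A)$ for the union of the links with zero drift under every $x\in\mathcal A$;
- $F^*(\mathcal A)$ for the union of the links with zero drift under every $w\in W(\mathcal A)$ whose drifts are all nonnegative.

Clearly $F(\mathcal A)\subseteq F^*(\mathcal A)$.

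**PROPOSITION 1.** *Let $\mathcal A$ be a family of modes.*

*(a) There is a vector $\theta$ such that $\theta\cdot(x-\bar\rho)$ is zero on $\mathcal A^\circ$ and positive on $\mathcal A\setminus\mathcal A^\circ$.*

*(b) Some $w\in W(\mathcal A)$ has zero drift on $F^*(\mathcal A)$ and positive drift on all other links.*

*(c) The links of $F^*(\mathcal A)$ have positive weights such that the weighted sum of their drifts is zero for every $x\in\mathcal A$.*

*Proof.* By Tucker's theorem [10], for every subspace $V\subseteq\mathbb R^d$ there are nonnegative vectors in $V$ and in $V^\perp$ with complementary supports. By orthogonality, each support is the largest possible. For (a), take $V=\{\lambda\in\mathbb R^{\mathcal A}:\sum_x\lambda_x(x-\bar\rho)=0\}$. For (b) and (c), take the space of drift vectors of the members of $W(\mathcal A)$, and note that $\bar\rho$ has zero drifts. ∎

## 3. AN ALGORITHM FOR THE ORDER OF THE EXCESS

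Let $Z$ be a set of classes. We think of these classes as having little stock downstream, so that each $c\in Z$ must keep pace with $\nu(c)$. For a mode $x$, the *load* of a slack machine $\sigma_j$ is
$$\ell_j(x,Z)=\sum_{c\in\sigma_j\cap Z}p_c\,x_{\nu(c)} .$$
The classes that contribute positive terms are *active*. The machine is *critical* for $(x,Z)$ if its load is 1 and it has at least two active classes. The mode $x$ is

- *$Z$-feasible* if all loads are at most 1 and $x_c\ge x_{\nu(c)}$ for every bottleneck class $c\in Z$;
- *$Z$-safe* if it is $Z$-feasible and no machine is critical;
- *$(Z,Y)$-admissible*, for a set of classes $Y$, if it is $Z$-feasible and no critical machine has an active class in $Y$.

The following process describes how stock can be built up in an empty shop. Fix $\mathcal A$ and $Y$, and start with $Z$ equal to the set $\mathcal C$ of all classes. A *move* removes one class $c$ from $Z$. It requires a $(Z,Y)$-admissible *witness* $x\in\mathcal A$ satisfying one of two conditions:

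**(R1)** $c$ is a bottleneck class and $x_c>x_{\nu(c)}$;

**(R2)** $c$ lies on a slack machine $\sigma_j$ with $\ell_j(x,Z)<1$, and $c$ has no immediate predecessor in $Z$.

We call $\mathcal A$ *$Y$-startable* if some sequence of moves ends with $Z=F(\mathcal A)$.

The *reversed shop* has all routes reversed and the setup times transposed. It has the same modes and buffers, and its links join the same pairs of bottleneck classes through the same slack classes. We identify corresponding links. Only the slack classes of $Y$ matter above, and $F(\mathcal A)$-safety of a mode of $\mathcal A$ means the same in both shops.

A family $\mathcal A$ is *$Y$-good* if it is balanced, all its modes are $F(\mathcal A)$-safe, and it is $Y$-startable in both the shop and the reversed shop.

**THE CLASSIFICATION ALGORITHM.**

1. Let $\mathcal A_1$ contain all modes and let $F_0=\emptyset$. Given $\mathcal A_r\neq\emptyset$, put $F_r=F^*(\mathcal A_r)$. The *rank* $e(c)$ is the least $r$ with $c\in F_r$, or $\infty$ if there is none. Let $\mathcal A_r'$ consist of the $F_r$-feasible modes $x\in\mathcal A_r$ such that, on each machine critical for $(x,F_r)$, the least and greatest ranks of active classes have sum greater than $r$. Put $\mathcal A_{r+1}=(\mathcal A_r')^\circ$.
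   - If $\mathcal A_k=\emptyset$, output $n^{1/k}$.
   - If $\mathcal A_r=\mathcal A_{2r+1}$ for some $r$, put $\mathcal B_1=\mathcal A_r$ and go to Step 2.
2. Let $Y_0=\emptyset$. Given $\mathcal B_r\ne\emptyset$, put $Y_r=F(\mathcal B_r)$, and let $\mathcal B_{r+1}$ be the union of the $Y_{r-1}$-good subfamilies of $\mathcal B_r$.
   - If $\mathcal B_m=\emptyset$, output $(\log n)^{1/k}$ when $m=2k$, and $(\log n/\log\log n)^{1/k}$ when $m=2k+1$.
   - If $\mathcal B_r=\mathcal B_{r+2}$ for some $r$, go to Step 3.
3. Output $1$ if some family is $\mathcal C$-good, and $\log\log n$ otherwise.

The families decrease and the sets $F_r$ and $Y_r$ increase, so the algorithm terminates. Each operation is a finite search or a rational linear program.

By Proposition 1(c), an $F_r$-feasible mode of $\mathcal A_r$ has zero drift on $F_r$. Hence
$$F_r\subseteq F(\mathcal A_{r+1}).\tag{1}$$
If $\mathcal A_r=\mathcal A_{2r+1}$, then $F_{2r}=F_r$, and two ranks in this set have sum at most $2r$. So, if Step 2 is reached,
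$$\mathcal B_1\text{ is balanced},\qquad Y_1=F^*(\mathcal B_1),\qquad\text{all modes of }\mathcal B_1\text{ are }Y_1\text{-safe}.\tag{2}$$

**THEOREM 1.** *Consider a fixed job shop with positive setup times and $b_in$ jobs of type $i$, as in Section 2. If the classification algorithm outputs $f(n)$, then*
$$1+E(n)=\Theta(f(n))\qquad\text{as } n\to\infty .$$

The proof occupies Sections 4 and 5.

### 3.1. Shops without Matching Processing Times

**COROLLARY 1.** *In the setting of Theorem 1, suppose that no two consecutive bottleneck stages of a route lie on different machines and have equal processing times. If $F_1\ne\emptyset$, then $E(n)=\Theta(\sqrt n)$. Otherwise $E(n)$ is bounded, $\Theta(\log\log n)$, or $\Theta(\log n)$. The second case holds whenever there is only one bottleneck machine.*

*Proof.* In a balanced family the head of each link is chosen by some mode, and the assumption makes the drift under that mode nonzero. Hence $F(\mathcal A)=\emptyset$ for all balanced $\mathcal A$.

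If $F_1\neq\emptyset$, then (1) forces $\mathcal A_2=\emptyset$. If $F_1=\emptyset$, Step 1 removes nothing and all $Y_r$ are empty. Then either $\mathcal B_2=\emptyset$ or $\mathcal B_2=\mathcal B_4$.

With one bottleneck, $W(\mathcal A_1)=\{w:\sum_cp_cw_c=0\}$. Take a vector that decreases strictly along each route and subtract a suitable multiple of $\bar\rho$. The result lies in $W(\mathcal A_1)$ and has positive drifts, so $F_1=\emptyset$. ∎

For example, take a three-machine flow shop with $n$ jobs of times $(2,1,2)$ and $n$ jobs of times $(2,3,2)$. The four drifts sum to zero in every mode, so $F_1\neq\emptyset$ and $E(n)=\Theta(\sqrt n)$.

## 4. LOWER BOUNDS

Fix $n$ and an optimal schedule. By shifting operations to the left, we may assume that all starting times are integers. Put $K=E(n)+2$.

Let $D_c(t)$ be the time spent processing class $c$ during $[0,t]$, divided by $p_c$. Then $D_c\ge D_{c^+}$, so the *lead*
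$$G_c=D_c-D_{\nu(c)}$$
is nonnegative. Within a link, the head has the largest lead.

A *phase* is a maximal interval in which all bottleneck machines are processing. Since setups take positive time, each phase has a single mode. Each bottleneck machine is not processing in exactly $E(n)$ unit slots. Hence there are at most $JK$ phases, and at most $JK$ time units lie outside them.

For a family $\mathcal A$, let $T(\mathcal A)$ be $K$ plus the total time not covered by phases with modes in $\mathcal A$. In particular, $T(\emptyset)\ge n$.

**LEMMA 1.** *We have $T(\mathcal A^\circ)=O(T(\mathcal A))$. For $c\in F^*(\mathcal A)$, we have $G_c=O(T(\mathcal A))$ at all times.*

*Proof.* Let $\tau_x$ be the time spent in mode $x$. The total output is $\gamma n\rho$, so $\sum_x\tau_x(x-\bar\rho)=O(K)$. Multiplying by the vector $\theta$ of Proposition 1(a) gives the first assertion.

By Proposition 1(c), a positive combination of the leads of the heads in $F^*(\mathcal A)$ is constant during phases with modes in $\mathcal A$. It starts at zero and always has bounded slope. This gives the second assertion. ∎

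**LEMMA 2.** *Suppose that a phase has mode $x$, and that all leads in $Z$ are at most $Q\ge1$ when it begins.*

*(a) If $x$ is not $Z$-feasible, the phase has length $O(Q)$.*

*(b) If some machine is critical for $(x,Z)$, the phase has length $O(Q^2)$. If, in addition, an active class of this machine has lead at most $M\geq1$ throughout the phase, the length is $O(QM)$.*

*Proof.* (a) If $x_c<x_{\nu(c)}$ for a bottleneck class $c\in Z$, then $G_c$ decreases at a fixed rate. For a slack machine, the nonnegative function
$$\Phi_j=\sum_{c\in\sigma_j\cap Z}p_cG_c\tag{3}$$
has slope at most $1-\ell_j(x,Z)$. These two observations cover both kinds of infeasibility.

(b) Restrict the sum (3) to the active classes. Its slope is $0$ while $\sigma_j$ processes an active class, and $-1$ otherwise. So all active leads remain $O(Q)$, and only $O(Q)$ slots of the phase are not spent on active classes. The rest of the phase splits into $O(Q)$ runs, each devoted to one class.

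Let $c$ be an active class with lead at most $M$. There is another active class, so $0<x_{\nu(c)}<1/p_c$. During a run, $G_c$ has constant slope $1/p_c-x_{\nu(c)}$ or $-x_{\nu(c)}$, and neither is zero. Every run therefore has length $O(M)$. We can always take $M=O(Q)$. ∎

### 4.1. The Roots of $n$

**PROPOSITION 2.** *Every family produced in Step 1 satisfies $T(\mathcal A_r)=O(K^r)$.*

*Proof.* This is clear for $r=1$. Assume it up to $r$. By Lemma 1, a class of rank $e\le r$ always has lead $O(K^e)$.

Consider a phase with mode in $\mathcal A_r\setminus\mathcal A_r'$. If the mode is not $F_r$-feasible, the phase has length $O(K^r)$ by Lemma 2(a). Otherwise some critical machine has least and greatest active ranks $\alpha,\beta$ with $\alpha+\beta\le r$. Apply Lemma 2(b) with $Z$ the set of its active classes, $Q=O(K^\beta)$, and $M=O(K^\alpha)$. The length is again $O(K^r)$.

There are $O(K)$ phases, so $T(\mathcal A_r')=O(K^{r+1})$. Lemma 1 completes the induction. ∎

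If $\mathcal A_k=\emptyset$, we obtain $n=O(K^k)$, which is the lower bound for Step 1.

### 4.2. The Smaller Orders

We show that a large gap among the lengths of the phases produces a good family.

**LEMMA 3.** *There is a constant $\kappa\ge2$ with the following property. Designate a nonempty set of phases as long, and let $\mathcal A$ be the family of their modes. Suppose that the time outside the long phases is at most $Q$, where $Q\ge K$. Then $\mathcal A$ is $Y$-good in each of the following cases.*

*(i) $Y=\mathcal C$, and every long phase is longer than $\kappa Q^2$.*

*(ii) $Y$ is a union of links whose leads never exceed $M\ge1$, every long phase is longer than $\kappa QM$, and every mode of $\mathcal A$ has some phase longer than $\kappa Q^2$.*

*Proof.* There are finitely many families and sets of classes, so we can take $\kappa$ larger than all implied constants below.

We have $T(\mathcal A)\le2Q$. By Lemma 1, the modes in $\mathcal A\setminus\mathcal A^\circ$ occupy time $O(Q)$. There are therefore no such modes, and $\mathcal A$ is balanced. The leads in $F(\mathcal A)$ are always $O(Q)$, so Lemma 2 shows that all modes of $\mathcal A$ are $F(\mathcal A)$-safe.

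Make moves until none is possible. Let $Z$ be the final set, and let $\mathcal A^*$ be the set of $(Z,Y)$-admissible modes of $\mathcal A$. Given $c\in Z$, walk backward along its route as long as the current class is slack and has its predecessor in $Z$. We stop at a class $d\in Z$ with $\nu(d)=\nu(c)$ and $G_d\ge G_c$. Since $d$ cannot be removed, one of the following holds:

**(α)** $d$ is a bottleneck class, and $x_d=x_{\nu(d)}$ for all $x\in\mathcal A^*$;

**(β)** $d$ lies on a slack machine $\sigma_j$, and $\ell_j(x,Z)=1$ for all $x\in\mathcal A^*$.

Accordingly, $G_d$ or $\Phi_j$ does not increase in any phase with mode in $\mathcal A^*$.

Suppose that $\mathcal A^*\ne\mathcal A$, and consider the first long phase whose mode is not in $\mathcal A^*$. Before it begins, the functions just identified can increase for at most $Q$ time units. So all leads in $Z$ are $O(Q)$ at its start. By Lemma 2 its length is $O(Q^2)$ in case (i) and $O(QM)$ in case (ii), a contradiction. Hence $\mathcal A^*=\mathcal A$.

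Now average over $\mathcal A$ with the balancing weights. The average of $\ell_j(x,Z)$ is at most $\sum_{c\in\sigma_j}p_c\rho_c<1$, which excludes (β). In case (α), the average of $x_d$ is positive, so $\nu(d)\neq\partial$ and $d$ is the head of a link in $F(\mathcal A)$. Thus $Z\subseteq F(\mathcal A)$. Conversely, (R1) never removes a head in $F(\mathcal A)$, so (R2) never removes another class of its link. Hence $Z=F(\mathcal A)$.

Read backward, the schedule is a schedule for the reversed shop with the same phases. The largest lead in each link is the same function read backward. The same argument therefore proves startability in the reversed shop. ∎

Define functions of $K\ge2$ by
$$\psi_0=2,\qquad\psi_1=K,\qquad\psi_{r+2}=\psi_r^{\,K}.$$
They are nondecreasing in $r$, and
$$\log\psi_{2k}=K^k\log 2,\qquad\log\psi_{2k+1}=K^k\log K.\tag{4}$$

**PROPOSITION 3.** *Every family produced in Step 2 satisfies $T(\mathcal B_r)\le\psi_r^{O(1)}$.*

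*Proof.* For $r=1$, use Proposition 2. Assume the statement up to $r$. By Lemma 1, the leads in $Y_{r-1}$ are bounded by some $M$ with $2\le M\le\psi_{r-1}^{O(1)}$. For $r=1$ this is vacuous. Let $N\le JK$ be the number of phases, and put
$$\Lambda=(N+1)(1+\kappa M)^N,\qquad Q_0=T(\mathcal B_r),\qquad Q_{i+1}=\kappa(\Lambda Q_i)^2 .$$
For some $i$ not exceeding the number of modes, no mode has the length of its longest phase in $(Q_i,Q_{i+1}]$.

Discard all phases of length at most $Q_i$, and set $Q=(N+1)Q_i$. As long as a remaining phase has length at most $\kappa QM$, discard it and multiply $Q$ by $1+\kappa M$. The time outside the remaining phases is always at most $Q$, and at the end $Q\le\Lambda Q_i$.

The remaining phases are longer than $Q_i\ge T(\mathcal B_r)$, so their modes belong to $\mathcal B_r$. Each of these modes has a phase longer than $Q_{i+1}\ge\kappa Q^2$. By Lemma 3(ii), they all belong to $\mathcal B_{r+1}$. Whether or not any phase remains,
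$$T(\mathcal B_{r+1})\le2Q\le(\Lambda Q_0)^{O(1)}\le\psi_{r+1}^{O(1)}.\qquad∎$$

If $\mathcal B_m=\emptyset$, then $n\le\psi_m^{O(1)}$. By (4), this is the lower bound for Step 2.

Finally, suppose that no family is $\mathcal C$-good. Start with $Q=JK$. As long as a remaining phase has length at most $\kappa Q^2$, discard it and replace $Q$ by $Q+\kappa Q^2$. By Lemma 3(i), every phase is eventually discarded. Thus $n\le\exp(\exp(O(K)))$, which is the lower bound for Step 3.

## 5. THE FLUID PROBLEM WITH SETUPS

### 5.1. Blocks and Rounding

A *block* of length $\tau$ is a collection of continuous, nondecreasing, piecewise linear functions $D_c$ on $[0,\tau]$, with $D_c(0)=0$ and slopes at most $1/p_c$. On each machine, intervals on which different classes increase must be at distance at least 1.

The *need* of the block at buffer $c$ is $\max_t(D_{c^+}(t)-D_c(t))$, the initial stock that keeps this buffer nonnegative. Each block comes with a representation of its output as
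$$D(\tau)=y\rho+u,\qquad y\ge0 .$$
We call $y$ its *yield*, $u$ its *deviation*, and $\tau-y$ its *loss*. The block changes the buffers by $\Delta u$. We concatenate blocks with a unit pause between them. The need of a concatenation is at most the sum of the needs.

Write $p_{\max}$, $s_{\max}$, and $J_{\max}$ for the largest processing time, setup time, and number of stages.

**LEMMA 4.** *Suppose that a block has need zero, deviation zero, yield $y$, and loss $z$. If $\lambda=\gamma n/y\ge s_{\max}+J_{\max}p_{\max}$, then $E(n)\le\lambda z+J_{\max}p_{\max}$.*

*Proof.* Replace $D(t)$ by $\lambda D(t/\lambda)$. The length becomes $\gamma n+\lambda z$, and each class of type $i$ has output $b_in$. Let $t_c(a)$ be the first time at which $D_c=a$. Start stage $c=(i,q)$ of the $a$th job of type $i$ at time $t_c(a)+(q-1)p_{\max}$.

Operations of one class do not overlap, since $t_c(a+1)\ge t_c(a)+p_c$. The stages of a job are in order, since $t_{c^+}(a)\ge t_c(a)$. Each operation lies within $[t_c(a),t_c(a)+J_{\max}p_{\max}]$. For different classes of one machine, the times $t_c(a)$ differ by at least $\lambda$, which leaves room for the setups. ∎

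A *pump* with *gain* $g\ge0$ is a pair of blocks with deviations $u$ and $-u$, where $\Delta u=g$. It has need at most $w$ if its first block has need at most $w$ and its second has need at most $w+g$. Its yield and loss are the sums over the two blocks.

Pumps can be *nested*. Suppose that, in a list of pumps, the need of each is at most $C$ times the sum of the preceding gains, where $C$ is a positive integer. Run each first block $C$ times, in the order of the list. Then run each second block $C$ times, in the opposite order. The two halves form a pump with need zero. Its gain and yield are $C$ times the sums of the gains and yields, and its loss is at most $C\sum(\text{loss}+2)$. Below, $C$ is always a constant.

The two blocks of a pump with need zero concatenate to a block with need zero and deviation zero. By Lemma 4, the following therefore suffices for the upper bound in Theorem 1:

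> (∗) For every large $L$, there is a pump with need zero, yield $\Theta(L)$, and loss $O(f(L))$.

Indeed, we then take $L=\varepsilon n$ for a small constant $\varepsilon>0$.

Every list will begin with a *seed* of some size $L\ge1$. Let $u_{(i,q)}=L(J_i-q)$. The first block of the seed has output $u$. The second has output $y\rho-u\geq 0$, with $y=\Theta(L)$. Both process one class at a time, in increasing order of stage. The seed has need zero, gain $L$ at every buffer, yield $\Theta(L)$, and loss $O(L)$.

### 5.2. Blocks with Bounded Loss

The *utilization* of $\sigma_j$ under a rate vector $v\ge0$ is $\sum_{c\in\sigma_j}p_cv_c$. A slack machine is *mixed* if its utilization is 1 and at least two of its classes have positive rate.

**LEMMA 5.** *Fix $\delta>0$. Suppose that $\bar v$ is a mode, and that every slack machine has utilization either 1 or at most $1-\delta$. Let $L\ge1$. On each mixed machine, choose a number $M\in[1,L]$ and designate a class of rate at least $\delta$. Then some block of length $L+O(1)$ follows the path $\min(t,L)v$ with the following errors:*

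- *$O(M+L/M)$ for a designated class;*
- *$O(M)$ for any other class of positive rate on a mixed machine;*
- *$O(1)$ for all remaining classes.*

*Its output is $Lv$, except for a shortfall of $O(L/M)$ in each designated class.*

*Proof.* Let $h=|\mathcal C|/\delta$. If $L<h$, process $Lv$ one class at a time. Now let $L\geq h$. A machine with at most one class of positive rate follows $v$ exactly.

On any other unmixed machine, divide $[0,L]$ into equal periods of length between $h$ and $2h$. In each period, process the required amount of each class, followed by a unit pause. The spare capacity covers the pauses.

On a mixed machine, use periods of length between $\max(M,h)$ and twice that number, and take the pauses out of the time of the designated class. This class loses $O(1)$ in each of the $O(L/M)$ periods. ∎

For a union of links $F$, put
$$U(\mathcal A,F)=\{u:\ \bar u\in W(\mathcal A),\ (\Delta u)_c=0\text{ for all }c\in F\}.$$

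**LEMMA 6.** *Let $\mathcal A$ be balanced, let $F\subseteq F(\mathcal A)$ be a union of links, and let all modes of $\mathcal A$ be $F$-feasible. There is $\delta>0$ such that every $u\in U(\mathcal A,F)$ with $\|u\|\le\delta$ has a convex decomposition*
$$\rho+u=\sum_{x\in\mathcal A}\lambda_xv^x,\qquad\lambda_x\ge\delta,$$
*with the following properties. Each $v^x$ satisfies the hypotheses of Lemma 5, has bottleneck part $x$, and has $\Delta v^x=0$ on $F$. Its mixed machines are those critical for $(x,F)$, and on them the classes of positive rate are the active classes.*

*Proof.* Since $\bar u\in W(\mathcal A)$, changing the balancing weights by $O(\|u\|)$ gives convex weights with $\sum_x\lambda_xx=\bar\rho+\bar u$. For slack $c\in F$, put $v^x_c=x_{\nu(c)}$. The average of these rates is $\rho_c+u_c$, because $u_c=u_{\nu(c)}$.

On a slack machine $\sigma_j$, let $a_x=1-\ell_j(x,F)\geq0$ and
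$$a=\sum_x\lambda_xa_x=1-\sum_{c\in\sigma_j\cap F}p_c(\rho_c+u_c)>0 .$$
For $c\in\sigma_j\setminus F$, put $v^x_c=(\rho_c+u_c)a_x/a$. These rates have the required averages. The spare capacity of $\sigma_j$ under $v^x$ is
$$\frac{a_x}{a}\Big(1-\sum_{c\in\sigma_j}p_c(\rho_c+u_c)\Big).$$
For small $u$, this is bounded away from zero unless $a_x=0$. In that case only the active classes have positive rate. ∎

**LEMMA 7.** *(a) Let $\mathcal A$ be balanced, with all modes $F(\mathcal A)$-safe. Let $L\ge1$, and let $u\in U(\mathcal A,F(\mathcal A))$ have norm $O(L)$. There is a block with deviation $u$, yield $\Theta(L)$, and loss $O(1)$, whose need is $O(1)$ on $F(\mathcal A)$ and $O(L)$ elsewhere.*

*(b) Let $\mathcal A_r\ne\emptyset$ and $K\ge1$, and let $u\in U(\mathcal A_r,F_{r-1})$ have norm $O(K^r)$. There is a block with deviation $u$, yield $\Theta(K^r)$, and loss $O(1)$, whose need at buffer $c$ is $O(K^{\min(e(c),r)})$.*

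*Proof.* (a) For a large constant $\Lambda$, apply Lemma 6 to $u/(\Lambda L)$. Use Lemma 5 to follow each $v^x$ in turn, for time $\lambda_x\Lambda L$. The path being followed leaves the buffers in $F(\mathcal A)$ unchanged and changes the others by $O(L)$. No machine is mixed, so all errors are $O(1)$ and there is no shortfall.

(b) We use induction on $r$. Make the same construction with $L=K^r$ and $F=F_{r-1}$, as (1) and the definition of $\mathcal A_r$ permit. For $r=1$, no machine is mixed.

For $r>1$, let a mixed machine have least and greatest active ranks $\alpha,\beta$. Then $\beta<r$ and $\alpha+\beta\ge r$. Choose $M=K^\alpha$ and designate an active class of rank $\beta$. Since $K^{r-\alpha}\le K^\beta$, every active class $c$ has error $O(K^{e(c)})$. This affects only buffers of its own link, so the need is as stated.

A shortfall in a designated class of rank $\beta$ is a vector of norm $O(K^\beta)$ in $U(\mathcal A_\beta,F_{\beta-1})$. Append a block with this deviation, which exists by induction. A bounded number of such blocks makes the total deviation exactly $u$ and preserves all the bounds. ∎

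**LEMMA 8.** *Let $\mathcal A$ be $Y$-good, where $Y$ is either a union of links or $\mathcal C$. For $1\le M\le L$, there is a pump with yield $\Theta(L)$, loss $O(1)$, and gain $\Omega(L)$ outside $F(\mathcal A)$, whose need at buffer $c$ is*
$$O\Big(1+M\,\mathbf 1\{c\notin Y\}+\frac LM\,\mathbf 1\{c\notin F(\mathcal A)\}\Big).\tag{5}$$

*Proof.* Write $F=F(\mathcal A)$ and fix a sequence of moves ending at $F$. Suppose that move $t$ removes $c_t$ from $Z_t$, with witness $x$. Define $v^t$ to have bottleneck part $x$, rate $x_{\nu(c)}$ for slack $c\in Z_t$, and rate zero for slack $c\notin Z_t$. In case (R2), increase the rate of $c_t$ slightly, keeping the utilization of its machine below 1.

If $c\in Z_t$ and $c^+$ is slack, then (R2) implies that $c^+\in Z_t$ and $c^+\ne c_t$. Hence $v^t_{c^+}=x_{\nu(c)}$ for every buffer $c\in Z_t$. It follows that $\Delta v^t$ is nonnegative on $Z_t$, is zero on $F$, and is positive at $c_t$ unless $c_t$ is a last stage.

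Follow $v^1,v^2,\dots$ for positive times $\tau_1,\tau_2,\dots$, each so short that the buffers already filled stay positive. Then rescale so that all $\tau_t\ge1$. Along this fixed path all buffers are nonnegative. Its output is $(\sum_t\tau_t)\rho+u^+$, where $u^+\in U(\mathcal A,F)$ and $\Delta u^+>0$ outside $F$.

Apply Lemma 5 with durations $L\tau_t$ and the given $M$. A mixed machine of $v^t$ is critical for $(x,Z_t)$, so its active classes lie outside $Y$. One of them also lies outside $F$, because $x$ is $F$-safe. Designate that class. The shortfalls lie in $U(\mathcal A,F)$ and have norm $O(L/M)$, so we can make them up by Lemma 7(a) at scale $L/M$. We obtain a block $S^+$ with deviation $Lu^+$, yield $\Theta(L)$, loss $O(1)$, and need (5).

Make the same construction in the reversed shop and read it backward, replacing $D(t)$ by $D(\tau)-D(\tau-t)$. This gives a block $S^-$ with deviation $Lu^-$, where $u^-\in U(\mathcal A,F)$. The vector $g=-L\Delta u^-$ is positive outside $F$, and the need of $S^-$ is at most $g$ plus (5).

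It remains to make the two deviations opposite. Append to $S^+$ a number $R$ of blocks from Lemma 7(a), each with deviation $-L(u^++u^-)/R$. Before each of them, the accumulated stock is a convex combination of $L\Delta u^+$ and $g$. It is therefore at least $\varepsilon L$ outside $F$, for a constant $\varepsilon>0$.

Each appended block has need at most $C(1+L/R)$ outside $F$ and at most $C$ on $F$, with $C$ independent of $R$. For a constant $R\ge C/\varepsilon$, these blocks add only $O(1)$ to the need. The extended block has deviation $-Lu^-$, and together with $S^-$ it forms the required pump. ∎

### 5.3. Proof of the Upper Bounds

Apply Proposition 1(b) to $\mathcal A_r$. Extend the resulting vector by linear interpolation along links, and by strictly decreasing values along the remaining parts of the routes. This gives $u^r\in U(\mathcal A_r,F_r)$ with $\Delta u^r>0$ outside $F_r$.

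**Step 1.** Suppose that $\mathcal A_k$ is the first empty family, and let $K=\lceil L^{1/k}\rceil$. Begin with a seed of size $K$. For $r=1,\dots,k-1$, list $K$ copies of the pump whose blocks are given by Lemma 7(b) with deviations $\pm K^ru^r$.

At buffer $c$, a pump of level $r$ needs $O(K^q)$, where $q=\min(e(c),r)$. If $q=1$, the seed provides a gain of this order. Otherwise $c\notin F_{q-1}$, and the $K$ pumps of level $q-1$ provide it. Nesting gives yield $\Theta(K^k)$ and loss $O(K)$, which proves (∗).

**Step 2.** Suppose that $\mathcal B_m$ is the first empty family. We prove the following by induction on $r$, for $0\le r<m$:

> For every integer $K\ge2$ and every $L\in[1,\psi_{r+1}]$, there is a pump with need zero, yield $\Theta(L)$, loss $O(K)$, and gain $\Omega(L)$ outside $Y_r$.

For $r=0$, use a seed. For $r=1$, the construction above and (2) give $u\in U(\mathcal B_1,Y_1)$ with $\Delta u>0$ outside $Y_1$. Nest a seed of size 1 and the pumps given by Lemma 7(a) with deviations $\pm2^tu$, for $0\le t\le\log_2L$.

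Let $r\ge2$ and $M=\psi_{r-1}$. If $L\le M$, use the assertion for $r-2$, since $Y_{r-2}\subseteq Y_r$. Otherwise, list a seed of size 1 and the pump of yield $\Theta(M)$ given by the assertion for $r-2$. Then go through the numbers $L'=L/M^t>M$, $t=0,1,\dots$, from smallest to largest. For each, list the pumps of Lemma 8 with parameters $M,L'$ for all $Y_{r-2}$-good subfamilies $\mathcal A$ of $\mathcal B_{r-1}$.

These families have union $\mathcal B_r$, so the sets $F(\mathcal A)$ have intersection $Y_r$. Their pumps together gain $\Omega(L')$ outside $Y_r$. The first two pumps in the list cover the first two terms of (5). The third term is covered by the preceding value of $L'$. For the smallest value, $L'/M\le M$, and the second pump covers it. Since $L\le M^K$, there are at most $K$ values, and their sum is $\Theta(L)$. Nesting completes the induction.

Now take $r=m-1$ and the least $K\geq2$ with $\psi_m\ge L$. By (4), this proves (∗).

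**Step 3.** If $\mathcal B_r=\mathcal B_{r+2}$, then $\mathcal B_r$ is a union of $Y_r$-good families, whose sets $F(\mathcal A)$ have intersection $Y_r$. After a seed of size 1, go through the numbers $L'=L^{2^{-t}}>2$, $t=0,1,\dots$, from smallest to largest. For each, list the pumps of Lemma 8 for these families, with $M=\sqrt{L'}$.

These pumps need $O(1)$ on $Y_r$ and $O(\sqrt{L'})$ elsewhere, and together they gain $\Omega(L')$ outside $Y_r$. Nesting gives yield $\Theta(L)$ and loss $O(\log\log L)$.

If some family is $\mathcal C$-good, Lemma 8 with $M=L$ gives a pump with bounded need. Nesting it with a seed of size 1 gives bounded loss. This completes the proof of Theorem 1. ∎

## 6. JOB SHOPS THAT ATTAIN EVERY ORDER

**THEOREM 2.** *Let $f(n)$ be any of the functions*
$$1,\qquad\log\log n,\qquad\Big(\frac{\log n}{\log\log n}\Big)^{1/h},\qquad(\log n)^{1/h},\qquad n^{1/(h+1)},$$
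*where $h\ge1$ is an integer. There are a job shop and a job mix such that $1+E(n)=\Theta(f(n))$ for every choice of positive integer setup times.*

A single machine gives $f=1$. For the other cases we construct shops and apply Theorem 1.

### 6.1. The Double Logarithm

Take four types with $b_i=1$ and the following routes, where processing times appear in parentheses:
$$H(1),R(2);\qquad H(1),R'(2);\qquad H'(3),R(2);\qquad H''(3),R'(2).$$
The bottlenecks are $R$ and $R'$. There are no links, so $\mathcal B_1$ contains all four modes and every $Y_r$ is empty.

The only $\mathcal C$-feasible mode chooses the first two types, and it makes $H$ critical. No first move is possible with $Y=\mathcal C$, so no family is $\mathcal C$-good.

With $Y=\emptyset$, this mode allows us to remove the classes on $H'$ and $H''$. The mode choosing the last two types then allows us to remove those on $H$, and the bottleneck classes follow by (R1). In the reversed shop all loads are zero, and the classes can be removed in route order. Thus $\mathcal B_1$ is $\emptyset$-good, and the output is $\log\log n$.

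### 6.2. The Roots of $n$

Use machines $R_r,R_r',H_r$ for $1\le r\le h$, and $h+1$ types with $b_i=1$. The main type has route
$$R_1,H_1,R_1',\ \ H_2,R_2,R_2',\ \ \dots,\ \ H_h,R_h,R_h' .$$
One further type has route $R_1,R_1'$. For each $2\le r\le h$, another has route $R_r,H_{r-1},R_r'$. Operations take time 3 on $R_r$ and $R_r'$, time 2 on $H_1,\dots,H_{h-1}$, and time 4 on $H_h$.

The bottlenecks are the machines $R_r,R_r'$. Let $\xi_r,\xi_r'\in\{0,1\}$ indicate whether they choose the main type. A family is balanced when it has positive weights giving every indicator the mean $1/2$.

The two links from $R_r$ to $R_r'$ have opposite drifts. They lie in $F_1$, and feasibility forces $\xi_r=\xi_r'$. For $r\ge2$, let $P_r$ be the link of the main type through $H_r$. Its drift is $(\xi'_{r-1}-\xi_r)/3$.

We claim that, for $1\le r\le h$, the set $F_r$ contains $P_q$ exactly when $q\le r$, and that for $r<h$,
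$$\mathcal A_{r+1}=\{\xi=\xi',\ \xi_1=\dots=\xi_{r+1}\}.$$
Given $\mathcal A_r$, the links $P_2,\dots,P_r$ have zero drift. A real direction with $\xi=\xi'$ and $\xi_1=\dots=\xi_r>\xi_{r+1}>\dots>\xi_h$ lies in $W(\mathcal A_r)$ and has positive drift on the other links $P_q$. This determines $F_r$.

Among the modes of $\mathcal A_r$ with $\xi=\xi'$, only $H_r$ can have load above $2/3$. For $r<h$, its load is $\frac23(\xi_r+1-\xi_{r+1})$, which is never 1. Feasibility means $\xi_r\le\xi_{r+1}$, and balance then forces equality. The resulting family is balanced under uniform weights, which proves the claim.

For $r=h$, the load of $H_h$ is $\frac43\xi_h$. Feasibility forces $\xi_h=0$, so $\mathcal A_{h+1}=\emptyset$. The output is $n^{1/(h+1)}$.

### 6.3. The Roots of Logarithms

We construct two shops, called *odd* and *even*, which differ only in the processing times on two machines.

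**Words.** Introduce *channels* $(t,i)$, with *level* $t\in\{0,\dots,h\}$ and $i\in\{0,1\}$. Each has a binary entry variable and a binary exit variable, for a total of $N=4(h+1)$ variables. In a word $\xi\in\{0,1\}^N$, a channel is *off*, *on*, *filling*, or *draining* if its variables are $00$, $11$, $10$, or $01$, respectively.

The *basic words* are the zero word and the words in which one channel of level less than $h$ is on and all others are off. For $1\le t\le h$ there are four *words of level $t$*. In each, for some $i$, the channels $(t-1,i)$ and $(t,i)$ are on, channel $(t,1-i)$ is filling or draining, and all others are off.

For $1\le t\le h$, let $X_t$ consist of the basic words and the words of level at least $t$. Put $X_{h+1}=\emptyset$. Let $\pi_v$ be the mean of variable $v$ over $X_h$. Then $0<\pi_v\le3/7$, and the two variables of a channel have the same mean.

Each $X_t$ with $t\le h$ has positive convex weights with these same means. Indeed, for $t<h$, the four words of level $t$ and six zero words have the same sum as ten basic words: two for each channel of level $t-1$, and three for each channel of level $t$. We can therefore transfer a little weight to the words of level $t$.

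**The shops.** There are machines $R_v,R_v'$ for each variable, a machine $V_\eta$ for each word $\eta\notin X_1$, and machines $H_{t,i}$ for $1\le t\le h$ and $i\in\{0,1\}$. For $a\in\{0,1\}$, let $[v,a]$ be the route segment that visits $R_v$, then every $V_\eta$ with $\eta_v=a$, and then $R_v'$. The job types are as follows.

- For each variable $v$, one type has route $[v,0]$ and $b=(1-\pi_v)|X_h|$.
- For each channel $(t,i)$, with entry $v$ and exit $v'$, one type has route $[v,1],H_{t,i},H_{t+1,i},[v',1]$ and $b=\pi_v|X_h|$. Machines that do not exist are omitted.

Let $p=6(2N-1)$. Operations take time $p$ on $R_v$ and $R_v'$, time $2p/(2N-1)$ on $V_\eta$, and time $p/2$ on $H_{t,i}$. In the even shop, they instead take time $2p/3$ on $H_{1,0}$ and $H_{1,1}$.

Each $R_v$ and $R_v'$ has congestion $np|X_h|$. The congestion of $H_{t,i}$ is at most $4/7$ of this. The congestion of $V_\eta$ is at most $(2N-2)/(2N-1)$ of it, because every word of $X_h$ differs from $\eta$. So the bottlenecks are exactly the machines $R_v,R_v'$.

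**Step 1.** The links in the segments $[v,0]$ and $[v,1]$ have opposite drifts. The remaining links, one per channel, can all be given positive drift while the segment drifts are zero. Hence $F_1$ consists of the segment links.

An $F_1$-feasible mode makes matching choices on $R_v$ and $R_v'$, so it is a word $\xi$. The load of $V_\eta$ is greater than 1 if $\xi=\eta$ and less than 1 otherwise. Thus $\mathcal A_2=X_1$.

The filling words show that $F_2$ adds only the channel links of level 0. All words of $X_1$ are $F_2$-safe, so $\mathcal B_1=X_1$. For $t\le h$, the set $F(X_t)$ consists of the segment links and the channel links of level less than $t$.

**Step 2.** Let $Y=F(X_q)$ with $1\le q\le h$, or let $Y=\emptyset$ and $q=0$. Put $t^*=q+1$ in the odd shop and $t^*=\max(q+1,2)$ in the even shop. We show that every $Y$-good subfamily of $X_1$ lies in $X_{t^*}$, and that $X_{t^*}$ is $Y$-good if $t^*\le h$.

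Let $\mathcal A\subseteq X_1$ be $Y$-good. By balance, it contains a word of level $h$. Let $t$ be the lowest level of a nonbasic word in $\mathcal A$. The channel links of level $t-1$ lie in $F(\mathcal A)$, while some channel link of level $t$ does not.

The first move that removes a class from a channel link of level $t$ removes a head. Its witness is therefore a filling word of level $t$. At that moment some $H_{t,i}$ has two active classes, of levels $t-1$ and $t$. Its load is 1, except that it is $4/3$ when $t=1$ in the even shop. Admissibility forces $t\ge t^*$, so $\mathcal A\subseteq X_{t^*}$.

Conversely, let $t^*\le h$. The family $X_{t^*}$ is balanced. Its words are $F(X_{t^*})$-safe, since each has at most one channel of level less than $t^*$ with exit variable 1. A word of $X_{t^*}$ with no draining channel is $(Z,Y)$-admissible for every $Z$: two classes can be active together on $H_{t,i}$ only if $t\ge t^*$, and then the load is 1 and both classes lie outside $Y$.

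Use the filling words to remove the heads of the channel links of level at least $t^*$. Then use the zero word to remove their slack classes. Finally, remove each last stage using a word that chooses it and has no draining channel. This leaves $F(X_{t^*})$. In the reversed shop, interchange filling and draining. Thus $X_{t^*}$ is $Y$-good.

The sequence $\mathcal B_1,\mathcal B_2,\dots$ is therefore
$$X_1,X_1,X_2,X_2,X_3,\dots\quad\text{(odd shop)},\qquad X_1,X_2,X_2,X_3,X_3,\dots\quad\text{(even shop)}.$$
Its first empty member has index $2h+1$ in the odd shop and $2h$ in the even shop. The outputs are $(\log n/\log\log n)^{1/h}$ and $(\log n)^{1/h}$, respectively. This completes the proof of Theorem 2. ∎

## 7. CONCLUDING REMARKS

For a fixed job mix, setup times leave the first-order fluid value unchanged, but they replace its bounded error by one of the orders found above. The square root in the guarantee of the synchronization algorithm is then best possible over all shops, although it is never the true order in a shop with a single bottleneck. By Corollary 1, orders other than $1$, $\log\log n$, $\log n$, and $\sqrt n$ require equal processing times at consecutive bottleneck stages.

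We have not determined the leading constants, or whether $E(n)/f(n)$ converges when $f$ is unbounded. The classification algorithm enumerates modes and families of modes, and the complexity of finding the order remains open. Our results also do not cover shops in which some setup times are zero, or in which the job mix varies with $n$.
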